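\documentclass{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}

\title{Instability of the Ideal Weights in Neural Network Adaptive Control of a Quadrotor\\ with Vanishing Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the ultimate boundedness result of Bisheban and Lee for a quadrotor with adaptive neural networks can be strengthened when the network represents the wind force exactly.
It is assumed that the gains satisfy their damping condition and that the wind does not carry the weight of the vehicle.
Without leakage, the ideal weights are shown to be exponentially unstable along a slowly flown circle, for every network width and every such wind whose force at rest varies with position.
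Next, we consider a nonconstant force along one horizontal direction, smaller than the projection radius, with at least three hidden neurons and sufficiently small leakage.
An arbitrarily slow reference, tailored to the initial state, then drives the weights from near their ideal values to near every admissible set of weights along that direction that is correct at a single point, infinitely often.
Hence no ultimate bound on the hidden weight error that is uniform in the leakage improves on the projection.
For slow adaptation, the position error is also of the order of the projection radius, however weak the wind is.
Finally, the worst integrated error in still air is found exactly for almost all such initial weights.
\end{abstract}

\section{Introduction}

A multilayer network that is adjusted in flight promises to cancel wind forces without an aerodynamic model.
In~\cite{BL}, such networks are added to the geometric controller of~\cite{LLM}, and the tracking errors and weight errors are stated to be uniformly ultimately bounded.
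Lyapunov stability and attractivity are not obtained, which is attributed there to the approximation error.
It is therefore natural to expect both properties, at least near the ideal weights, once the approximation error and the leakage are removed.

The adaptive law of~\cite{BL} descends from the augmented backpropagation law of~\cite{LYL}, for which ultimate boundedness is likewise the known guarantee.
Stronger conclusions have been reached by changing the controller.
In~\cite{ResNet}, a discontinuous feedback term yields asymptotic tracking with deep networks.
Reference~\cite{Composite} adds a prediction error, and obtains convergence of the weights to a neighborhood of their ideal values under persistent excitation.
In~\cite{BTS}, asymptotic tracking is achieved with a kernel model that is linear in infinitely many parameters, and a loss of stability with deep networks is reported empirically.

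On the negative side, classical examples of instability and parameter drift rely on unmodeled dynamics or disturbances~\cite{Rohrs,IS}.
Similarly, the impossibility of robust asymptotic regulation in~\cite{BAM} concerns unstructured perturbations of the plant.
These results do not address a model that is exact and already known to the controller.

This paper shows that the above expectation is false.
More specifically, the term that distinguishes the adaptive law from backpropagation changes volume in the space of weights each time the vehicle completes a slow loop.
We compute this change, and prove that it is nontrivial for every representable wind whose force at rest varies with position.
We then regard the reference trajectory as a control input acting on the weights, and prove a global controllability result for forces along one horizontal direction.

In short, the contribution is a set of lower bounds that hold for zero or sufficiently small leakage, with no modeling error, noise, or attitude error.
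To our knowledge, neither the instability nor the controllability has been established before for this adaptive law.
The first proof is a geometric phase computation, of the kind known for dissipative systems from~\cite{KK}.
The second combines the return method of Coron~\cite{Coron} with a transcendence theorem of Ax~\cite{Ax}.

\section{Problem Formulation}

\subsection{Quadrotor Dynamics and Controller}

The equations of motion are
\begin{gather*}
\dot x=v,\qquad m\dot v=mge_3-fRe_3-\Delta(x,v),\\
\dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M,
\end{gather*}
with no disturbance moment.
Let $\xi=(x,v)\in\R^6$, $x_{nn}=(1,\xi)\in\R^7$, and $\varsigma(z)=1/(1+\exp(-z))$.
The wind force is exactly a network with $N$ hidden neurons,
\[
\Delta(\xi)=W_0+\sum_{k=1}^N W_k\,\varsigma(z_k),\qquad z_k=V_k^Tx_{nn},
\]
where $W_k\in\R^3$ and $V_k\in\R^7$.
The ideal weights satisfy $\|W\|<W_M$ and $\|V\|<V_M$ in the Frobenius norm, and we assume $\sup e_3^T\Delta<mg$.

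The estimate $\bar\Delta$ is the same network with the weights $\theta=(\bar W,\bar V)$ and $\bar z_k=\bar V_k^Tx_{nn}$.
For a reference $x_d(t)$, let $e_x=x-x_d$, $e_v=\dot e_x$, and $a=e_v+c_1e_x$.
The controller of~\cite{BL} forms
\[
A=\bar\Delta-k_xe_x-k_ve_v-mge_3+m\ddot x_d
\]
and applies $f=-A^TRe_3$.
Its moment tracks the attitude $R_c$ determined by $R_ce_3=-A/\|A\|$ and a desired heading, which we take to be $e_1$.
With
\[
h(z)=\varsigma(z)-z\varsigma'(z),
\]
the adaptive law reads
\begin{equation}\label{eq:law}
\begin{aligned}
\dot{\bar W}_0&=-\gamma_w(a+\kappa\bar W_0),\\
\dot{\bar W}_k&=-\gamma_w(h(\bar z_k)a+\kappa\bar W_k),\\
\dot{\bar V}_k&=-\gamma_v(\varsigma'(\bar z_k)x_{nn}\bar W_k^Ta+\kappa\bar V_k),
\end{aligned}
\end{equation}
where $\kappa\ge0$ is the leakage.
The law is printed in~\cite{BL} with the unknown $z_k$.
We use $\bar z_k$, as in the error expansion from which it is derived there.
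Replacing $h$ by $\varsigma$ gives ordinary backpropagation.

A projection keeps $\|\bar W\|\le W_M$ and $\|\bar V\|\le V_M$.
It is never active on the solutions constructed below.
All gains other than $\kappa$ are positive, and we assume the damping condition
\begin{equation}\label{eq:damp}
k_v>mc_1,
\end{equation}
which the stability analysis of~\cite{BL} also requires.

\subsection{Position Error Dynamics}

Define the force error $u(\theta,\xi)=\bar\Delta-\Delta$, and consider \eqref{eq:law} together with
\begin{equation}\label{eq:pos}
m\ddot e_x+k_v\dot e_x+k_xe_x=u(\theta,\xi).
\end{equation}
Along a smooth solution, $A=m\ddot x-mge_3+\Delta$.
If $\ddot x$ is small, then $e_3^TA<0$, so $R_c$ is defined and smooth.
Set $R=R_c$ and $\hat\Omega=R_c^T\dot R_c$, and start the attitude network with zero output weights.
Those weights stay zero, and the control moment of~\cite{BL} reduces to $J\dot\Omega+\Omega\times J\Omega$.
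Thus every solution of \eqref{eq:law}--\eqref{eq:pos} constructed below is a solution of the complete controlled quadrotor.

As in~\cite{BL}, a reference is smooth and bounded together with all of its derivatives.
We call it \emph{$\eta$-slow} if its first four derivatives have norm at most $\eta$.

\section{Limits of the Adaptive Controller}

\subsection{Instability of the Ideal Weights}

For $\kappa=0$, the \emph{ideal solution} $e_x\equiv0$, $\theta\equiv(W,V)$ exists for every reference.

\begin{prop}\label{prop:unstable}
Let $\kappa=0$, and suppose that $\Delta(\cdot,0)$ is not constant.
Fix the ratio $\gamma_v/\gamma_w$.
Every nonempty open subset of $\R^3$ contains an oriented circle for which the following holds with some $\mu>1$.

For all gains with this ratio that satisfy \eqref{eq:damp}, if $x_d$ traverses the circle at a sufficiently small constant speed, then the ideal solution has a Floquet multiplier of modulus at least $\mu$.
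Moreover, for each such choice there is $e_*>0$ such that some solutions starting arbitrarily close to the ideal solution reach $\|e_x\|\ge e_*$.
\end{prop}

\begin{proof}
See Appendix~\ref{sec:unstable}.
\end{proof}

The circle and the growth factor per lap are independent of $k_x$, $k_v$, $c_1$, and the overall adaptation rate.
The cause is the term $-z\varsigma'(z)$ in $h$.
Without it, the linearization has a nonincreasing positive definite quadratic form, and no multiplier exceeds one in modulus.

\subsection{Ultimate Bounds}

We next determine how far the weights can move.
Suppose that $W_k=w_kd$ for a horizontal unit vector $d$ and $0\le k\le N$, so that
\begin{equation}\label{eq:uni}
\Delta=\delta(\xi)d,\qquad\text{and assume}\quad \delta_M=\sup|\delta|<W_M.
\end{equation}
The states with $\bar W_k=\bar w_kd$ and $e_x,e_v$ parallel to $d$ form an invariant set.
On it we write $e_x=ed$ and $\theta=(\bar w,\bar V)$, and we regard $u$ and $a$ as scalars.
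For an open ball $X\subset\R^3$, define
\begin{multline*}
\E=\{(\theta,x)\,:\ \|\bar w\|<W_M,\ \|\bar V\|<V_M,\\
x\in X,\ u(\theta,x,0)=0\}.
\end{multline*}
These are the weights that give the correct force on a vehicle at rest at the single point $x$.
Solving for $\bar w_0$ identifies $\E$ with an open subset of a Euclidean space.

To \emph{start from} $(\theta,x)\in\E$ means to start at rest at $x$, with the weights $\theta$ and zero tracking errors.
The ideal weights belong to $\E$ for every $x\in X$.
Hence a statement for almost every starting point includes weights arbitrarily close to the ideal ones.

\begin{prop}\label{prop:reach}
Let $N\ge3$, assume \eqref{eq:damp} and \eqref{eq:uni}, and let $\delta$ be nonconstant.
For almost every $q_0\in\E$ and every $\eta>0$, there are $\kappa_0,e_*>0$ with the following property.
For each $\kappa\in[0,\kappa_0]$, there is an $\eta$-slow reference such that the solution starting from $q_0$ satisfies
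\[
e_*\le\limsup_{t\to\infty}\|e_x(t)\|\le\sup_{t\ge0}\|e_x(t)\|\le\eta,
\]
and $(\theta(t),x(t))$ comes within $\eta$ of every point of $\E$ at arbitrarily late times.
In particular,
\begin{equation}\label{eq:Vsharp}
\limsup_{t\to\infty}\|\bar V(t)-V\|\ge V_M+\|V\|-\eta.
\end{equation}
If $\delta(\cdot,0)$ has a zero in $X$, then also
\begin{equation}\label{eq:Wsharp}
\limsup_{t\to\infty}\|\bar W(t)-W\|\ge W_M+\|W\|-\eta.
\end{equation}
\end{prop}

\begin{proof}
See Appendix~\ref{sec:reach}.
\end{proof}

The projection alone bounds these errors by $V_M+\|V\|$ and $W_M+\|W\|$, so \eqref{eq:Vsharp} and \eqref{eq:Wsharp} are sharp.
The small tracking error gives no warning that the model is being lost.
A further maneuver exposes the loss.

\begin{prop}\label{prop:error}
Under the assumptions of Proposition~\ref{prop:reach}, fix $k_x$, $k_v$, $c_1$, $\gamma_v/\gamma_w$, and $\eta>0$.
For all sufficiently small $\gamma_w$ and almost every $q_0\in\E$, there is $\kappa_0>0$ with the following property.
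For each $\kappa\in[0,\kappa_0]$, some $\eta$-slow reference, not confined to $X$, makes the solution starting from $q_0$ satisfy
\begin{equation}\label{eq:big}
\limsup_{t\to\infty}\|e_x(t)\|\ge\frac{\sqrt N\,(W_M-\delta_M)}{k_x}-\eta.
\end{equation}
\end{prop}

\begin{proof}
See Appendix~\ref{sec:reach}.
\end{proof}

For comparison, let $k_v^2\ge4mk_x$, so that \eqref{eq:pos} has a nonnegative impulse response with integral $1/k_x$.
Any evolution of the weights inside the projection region gives an ultimate error of at most $(\sqrt{N+1}\,W_M+\delta_M)/k_x$ in \eqref{eq:pos}.
As $\delta_M/W_M\to0$, the bound \eqref{eq:big} attains the fraction $\sqrt{N/(N+1)}$ of this value.
Removing the network altogether gives at most $\delta_M/k_x$.

\subsection{Constant Force and Still Air}

The assumption of a nonconstant force cannot be dropped.
Define
\begin{gather*}
D=(k_v-mc_1)\|e_v\|^2+c_1k_x\|e_x\|^2,\\
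H(\theta)=\frac{\|\bar W\|^2}{2\gamma_w}+\frac{\|\bar V\|^2}{2\gamma_v}.
\end{gather*}

\begin{prop}\label{prop:still}
Let $\kappa=0$, assume \eqref{eq:damp}, and consider solutions of \eqref{eq:law}--\eqref{eq:pos} on which the projection is inactive.

(i) If $\Delta$ is constant, then $e_x,e_v\to0$ for every reference.

(ii) Let $\Delta=0$ and $N\ge3$.
For almost every starting point $(\theta_0,x_0)\in\E$ and every $\eta>0$, the supremum of $\int_0^\infty D\,dt$ over $\eta$-slow references equals $H(\theta_0)$.
\end{prop}

\begin{proof}
See Appendix~\ref{sec:still}.
\end{proof}

Thus, among the winds \eqref{eq:uni} with $N\ge3$, the law without leakage guarantees asymptotic tracking precisely for the constant ones, which an integrator already rejects.
In still air, arbitrarily small output weights can lead to an integrated error of at least $\|\bar V(0)\|^2/(2\gamma_v)$.
For ordinary backpropagation, the same integral is at most $\|\bar W(0)\|^2/(2\gamma_w)$.

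\section{Example}

The flight experiments of~\cite{BL} use $m=2.1$, $k_x=16$, $k_v=5$, $c_1=1$ in SI units, and $N=3$.
These satisfy \eqref{eq:damp}.
The projection radii are not reported, so we take $W_M=V_M=5$.
Consider the shear layer $\Delta=(\varsigma(x_1)-\frac12)e_2$, for which $\delta_M=0.5$.

The impulse response of \eqref{eq:pos} has $L^1$ norm below $1.58/k_x$.
With no network, the ultimate error is therefore less than $0.05$\,m.
With a network started arbitrarily close to the exact wind model, \eqref{eq:big} gives an ultimate error above $0.48$\,m, provided that the adaptation is slow enough and the leakage small enough.

These are worst-case statements, and they do not contradict ultimate boundedness.
The references in Propositions~\ref{prop:reach}--\ref{prop:still} depend on the initial state.
We estimate neither their duration nor $\kappa_0$, so no claim is made about the particular leakage or flights in~\cite{BL}.

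\appendix

We collect identities in Section~\ref{sec:id}, and prove the instability in Section~\ref{sec:unstable}.
Sections~\ref{sec:man} and~\ref{sec:reg} find the directions in which a reference can move the weights.
The remaining propositions follow in Sections~\ref{sec:reach} and~\ref{sec:still}.
Unless stated otherwise, $\kappa=0$.

\subsection{Identities}\label{sec:id}

Write $\Phi^T=\partial u/\partial\theta$, and write \eqref{eq:law} as $\dot\theta=-\Psi a$.
The blocks belonging to $\bar W_0$, $\bar W_k$, and $\bar V_k$ are
\begin{align*}
\Phi:&\quad I_3,\quad \varsigma(\bar z_k)I_3,\quad \varsigma'(\bar z_k)x_{nn}\bar W_k^T,\\
\Psi:&\quad \gamma_wI_3,\quad \gamma_wh(\bar z_k)I_3,\quad \gamma_v\varsigma'(\bar z_k)x_{nn}\bar W_k^T.
\end{align*}
Since $h(-\infty)=0$ and $h'=-z\varsigma''>0$ for $z\neq0$, we have $h>0$.
Thus the symmetric matrix
\begin{multline}\label{eq:K}
K=\Phi^T\Psi=\gamma_w\Big(1+\sum_k\varsigma(\bar z_k)h(\bar z_k)\Big)I_3\\
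+\gamma_v\|x_{nn}\|^2\sum_k\varsigma'(\bar z_k)^2\bar W_k\bar W_k^T
\end{multline}
satisfies $K\succeq\gamma_wI_3$.

Let $Q=\sum_k\omega(\bar z_k)$, where $\omega$ is a primitive of
\begin{equation}\label{eq:omega}
\omega'=h\varsigma'-\varsigma h'=\varsigma^2(1-\varsigma)(1-z\varsigma).
\end{equation}
Take differentials in $\xi$ with the weights fixed.
The $\bar V_k$ blocks contribute equally to $d\Phi^T\Psi$ and $\Phi^Td\Psi$, so the difference of these two is $\gamma_w\,dQ\,I_3$.
Their sum is $dK$, and hence
\begin{equation}\label{eq:split}
d\Phi^T\,\Psi=\tfrac12\,dK+\tfrac12\gamma_w\,dQ\,I_3.
\end{equation}

Finally, let
\[
\mathcal V_e=\tfrac m2\|a\|^2+\tfrac12\big(k_x+c_1(k_v-mc_1)\big)\|e_x\|^2.
\]
From \eqref{eq:pos}, $m\dot a=u-(k_v-mc_1)e_v-k_xe_x$, which gives
\begin{equation}\label{eq:energy}
\dot{\mathcal V}_e=-D+a^Tu.
\end{equation}

\subsection{Instability Along a Slow Circle}\label{sec:unstable}

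Here $\Phi,\Psi,K,Q$ are evaluated at the ideal weights.
Let $T=\tr\,K^{-1}$, and regard $T$ and $Q$ as functions of $x$ with $v=0$.

\begin{lem}\label{lem:curv}
If $\Delta(\cdot,0)$ is not constant, then $dT\wedge dQ\ne0$ on an open dense subset of $\R^3$.
\end{lem}

\begin{proof}
By analyticity, one point suffices.
Write $z_k=b_k+p_k^Tx$.
After renumbering, $W_1\ne0$ and $p_1\ne0$.
Let $G$ be the set of $k$ with $p_k\in\R p_1$, let $\lambda_k=p_k^Tp_1$, and put
\[
F(t)=\sum_{k\in G}\lambda_k\,\omega'(b_k+\lambda_kt).
\]
The poles of $\varsigma$ are purely imaginary, nonzero, and simple with residue one.
Let $t_0\in\mathbb C$ be a pole of the term $k=1$.
By \eqref{eq:omega}, every term that is singular at $t_0$ has the leading part
$i\,(\mathrm{Im}\,t_0)\lambda_k^{-2}(t-t_0)^{-4}$.
These cannot cancel, so we can fix a real $t$ with $F(t)\ne0$.

Choose a unit vector $p^\perp$ orthogonal to $p_1$, but not to any $p_k$ with $k\notin G$.
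Set $x=tp_1+sp^\perp$ and let $s\to\infty$.
The neurons outside $G$ saturate exponentially fast.
Thus $\partial_tQ\to F(t)$, $\partial_sQ$ is exponentially small, and $\partial_tT=O(s^2)$.

By \eqref{eq:K}, $K=K_0+s^2K_1$ up to a term that is exponentially small together with its $s$-derivative.
Here $K_1\succeq0$, and $K_1\ne0$ because $W_1\ne0$.
Up to an exponentially small term,
\[
-\partial_sT=2s\,\tr(K^{-2}K_1)\ge\frac{2s\,\tr K_1}{\|K\|^2}\ge cs^{-3}
\]
for some $c>0$.
Hence $\partial_sT\,\partial_tQ-\partial_tT\,\partial_sQ\neq0$ for large $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unstable}]
By Lemma~\ref{lem:curv} and Stokes' theorem, the given open set contains a small circle $C(\tau)$, $0\le\tau\le2\pi$, oriented so that
\[
\Gamma=-\tfrac12\oint_C\gamma_wT\,dQ>0.
\]
The number $\Gamma$ depends on the gains only through $\gamma_v/\gamma_w$.

Let $x_d(t)=C(\nu t)$ and $\tilde\theta=\theta-(W,V)$.
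As $u$ vanishes identically at the ideal weights, the linearization is
\[
m\ddot e_x+k_v\dot e_x+k_xe_x=\Phi^T\tilde\theta,\qquad\dot{\tilde\theta}=-\Psi a,
\]
with coefficients evaluated at $(x_d,\dot x_d)$.
Let the columns of $B(\xi)$ be a smooth basis of $\ker\Phi^T$, obtained by solving for the $\bar W_0$ block.
The matrix $S=[B,\ \Psi K^{-1}]$ is invertible, and the last three rows of $S^{-1}$ form $\Phi^T$.
Let $L$ denote the other rows.
Substituting $\tilde\theta=S(\zeta,y)$ gives
\begin{gather*}
m\ddot e_x+k_v\dot e_x+k_xe_x=y,\\
\begin{bmatrix}\dot\zeta\\ \dot y\end{bmatrix}
=\begin{bmatrix}0\\-Ka\end{bmatrix}-\nu S^{-1}S'\begin{bmatrix}\zeta\\y\end{bmatrix},
\end{gather*}
where the prime denotes $d/d\tau$, with $\tau=\nu t$.

For $\nu=0$ and frozen $\tau$, diagonalizing $K$ splits the $(e_x,e_v,y)$ dynamics into three systems with the characteristic polynomials
\[
ms^3+k_vs^2+(k_x+\lambda)s+c_1\lambda,
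\]
where $\lambda>0$ is an eigenvalue of $K$.
These are Hurwitz by \eqref{eq:damp}, so Tikhonov's theorem~\cite[Thm.~11.1]{Khalil} applies.
As $\nu\to0$, the fast variables $(e_x,e_v,y)$ at $\tau=2\pi$ tend to zero, and $\zeta$ tends to the solution of $\zeta'=-LB'\zeta$ along $(C(\tau),0)$.
The monodromy matrix therefore converges to $\mathrm{diag}[M_0,0]$, where $M_0$ is the monodromy matrix of this reduced equation.

Since $\Phi^T\Psi K^{-1}=I_3$,
\[
(\log|\det S|)'=\tr(LB')-\tr(\Phi'^T\Psi K^{-1}),
\]
and the left side integrates to zero over a lap.
Liouville's formula and \eqref{eq:split} yield
\[
\log\det M_0=-\oint_C\tr(d\Phi^T\,\Psi K^{-1})=\Gamma,
\]
because $\tr(K^{-1}dK)=d\log\det K$ is exact.
So $M_0$ has an eigenvalue of modulus at least $\exp(\Gamma/\dim\zeta)>1$.
The first claim holds for any $\mu>1$ below this number.

The period map of the nonlinear system now has a nontrivial strong unstable manifold~\cite{Shub}.
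Hence there is a solution on $(-\infty,0]$, different from the ideal one, that remains close to it and converges to it as $t\to-\infty$.
If $e_x$ vanished identically on this solution, the weights would be constant, and thus ideal.
So $\|e_x\|$ takes a value $e_*>0$.
Shifting this solution by whole periods proves the second claim.
\end{proof}

\subsection{Maneuvers}\label{sec:man}

From now on \eqref{eq:uni} holds, and we may assume $\eta<g$.
The dynamics are
\begin{equation}\label{eq:scalar}
\begin{gathered}
m\ddot e+k_v\dot e+k_xe=u(\theta,x,\dot x),\\
\dot\theta=-\psi(\theta,x,\dot x)(\dot e+c_1e),
\end{gathered}
\end{equation}
where $\psi$ has the components $\gamma_w$, $\gamma_wh(\bar z_k)$, and $\gamma_v\bar w_k\varsigma'(\bar z_k)x_{nn}$.
Let $\phi=\nabla_\theta u$, $\alpha=\nabla_xu$, and $\beta=\nabla_vu$.
By \eqref{eq:K}, $\phi^T\psi\ge\gamma_w$.

We treat the \emph{actual} path $x(t)$ as the input of \eqref{eq:scalar}.
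This is legitimate, since the reference $x_d=x-ed$ produces exactly that path.
A \emph{state} is $q=(e,\dot e,\theta,x)$, and $\E$ is regarded as a set of states with $e=\dot e=0$.

A \emph{maneuver} is a smooth path in $X$ on a compact time interval that is constant near both ends.
It is \emph{admissible} from $q$ if it starts at the position of $q$, the weights stay strictly inside the projection region, and
\[
|e|,\ |e^{(j)}|,\ \|x^{(j)}\|<\eta/2,\qquad1\le j\le4.
\]
These conditions persist under small changes of $q$ and $\kappa$, with the path translated accordingly.
Let $\Reach(q)$ be the closure of the set of final states of maneuvers admissible from $q$.
By concatenation and continuous dependence,
\begin{equation}\label{eq:trans}
q'\in\Reach(q)\quad\Longrightarrow\quad\Reach(q')\subset\Reach(q).
\end{equation}

\emph{Hovering.}
If $x$ is held fixed, then $\theta$ stays on one integral curve $\theta(\tau)$ of the vector field $\psi(\cdot,x,0)/\gamma_w$, with $\dot\tau=-\gamma_wa$.
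Along this curve $\partial_\tau u\ge1$.
Near $\E$, the curve thus has a unique zero of $u$, which we place at $\tau=0$.
This zero defines a smooth retraction $\Pi(\theta,x)$ onto $\E$.
By \eqref{eq:energy},
\begin{equation}\label{eq:hover}
\frac{d}{dt}\Big(\mathcal V_e+\frac1{\gamma_w}\int_0^\tau u\Big)=-D.
\end{equation}
The function in parentheses is positive definite in $(e,\dot e,\tau)$.
By LaSalle's principle, hovering from a state close enough to a point of $\E$ is admissible and converges to $\Pi(\theta,x)$.

\emph{First-order motion.}
Let $q=(\theta,x)\in\E$ be a point at which $\alpha$ and $\beta$ are linearly independent.
Let $Z$ be the germ at $(x,0)$ of the analytic hypersurface $\{\xi:u(\theta,\xi)=0\}$, and define
\[
\mathcal L(q)=\{\ell\,:\ \ell^T\psi(\theta,\cdot)=0\text{ on }Z\}.
\]
Call a tangent vector $p\in T_q\E$ a \emph{displacement} if $\Reach(q)\cap\E$ contains points $q+\epsilon p+O(\epsilon^2)$ for all small $\epsilon$ of either sign.

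\begin{lem}\label{lem:disp}
The displacements at $q$ span a space that contains every vector of $T_q\E$ whose $\theta$ component is orthogonal to $\mathcal L(q)$.
\end{lem}

\begin{proof}
We first construct loops on which the error is zero.
Choose affine position coordinates $y$ centered at $x$, with $\nabla y_1=\beta$ and $\nabla y_2=\alpha$.
Then $Z$ is the graph
\[
\dot y_1=Y(y,\dot y_2,\dot y_3)=-y_2+\text{higher-order terms}.
\]
Prescribe small smooth $y_2,y_3$ with compact support in $(0,1)$, and solve for $y_1$ from $y_1(0)=0$.
To first order, $y_1=-\int y_2$.
Hence the six numbers $y(\frac12)$, $\dot y_2(\frac12)$, $\dot y_3(\frac12)$, $y_1(1)$ are local coordinates on a suitable six-dimensional space of pairs $(y_2,y_3)$.
If $y_1(1)=0$, then $y_1$ vanishes near $t=1$ by uniqueness.
Thus every point of $Z$ near $(x,0)$ lies on a small closed maneuver $\bar x(t)$ with $u=0$ throughout.
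On it, $e\equiv0$ and $\theta$ is constant.

Fix such a loop and a smooth $b$ with compact support in $(0,1)$.
With coefficients evaluated along the loop, set
\begin{gather*}
\vartheta(t)=-\int_0^t\psi\,(\dot b+c_1b),\\
\rho=m\ddot b+k_v\dot b+k_xb-\phi^T\vartheta.
\end{gather*}
On a small loop, $\beta$ and $\alpha-\dot\beta$ are independent.
Let $\chi(t)$ be the least-norm solution of
\[
\beta^T\chi=0,\qquad(\alpha-\dot\beta)^T\chi=\rho.
\]
It is smooth, zero near $t=0$, and constant near $t=1$, and it satisfies $\alpha^T\chi+\beta^T\dot\chi=\rho$.
Therefore $(b,\vartheta)$ solves the linearization of \eqref{eq:scalar} for the path $\bar x+\epsilon\chi$.
At $t=1$ we have $\phi^T\vartheta+\alpha^T\chi=0$, so $(\vartheta(1),\chi(1))\in T_q\E$.
Hovering after this maneuver shows that this vector is a displacement.

Suppose that $\ell$ is orthogonal to all the vectors $\vartheta(1)$.
On each loop, $F(t)=\ell^T\psi$ then satisfies $\dot F=c_1F$.
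Since $F$ is constant near $t=0$, it vanishes.
Hence $\ell\in\mathcal L(q)$, and the span of the vectors $\vartheta(1)$ contains $\mathcal L(q)^\perp$.

Two tangent vectors with the same $\theta$ component differ by $(0,\chi_1)$ with $\alpha^T\chi_1=0$.
This vector is also a displacement.
Indeed, take the constant loop and $\chi=(y_1,-\dot y_1,y_3)$ in the above coordinates, where $y_1,y_3$ move from zero to arbitrary constants.
Then $\alpha^T\chi+\beta^T\dot\chi=0$, so $e$ and $\theta$ do not change to first order.
\end{proof}

\subsection{Regular Points}\label{sec:reg}

Let $N\ge3$, and let $\delta$ be either nonconstant or zero.
Since $h+z\varsigma'=\varsigma$,
\begin{equation}\label{eq:passive}
\nabla H^T\psi=\bar w_0+\sum_k\bar w_k\varsigma(\bar z_k).
\end{equation}
In still air, this shows that $\nabla H\in\mathcal L(q)$.

The signs of $\bar w_1,\ldots,\bar w_N$ divide $\E$ into $2^N$ open \emph{chambers}.
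For fixed $(\bar V,x)$, the allowed values of $(\bar w_1,\ldots,\bar w_N)$ form an open convex set, which contains zero because $\delta_M<W_M$.
Hence every chamber is nonempty and connected.

A point $q$ of a chamber is \emph{regular} if $\alpha,\beta$ are independent and $\mathcal L(q)=\{0\}$.
In still air, the last condition is replaced by $\mathcal L(q)=\R\nabla H$.
Regularity does not depend on the gains.
It is an open condition: for nearby points, $Z$ is an analytic graph over one fixed box, on which the rank of the components of $\psi$ cannot drop, and this rank equals the rank on every germ.

\begin{lem}\label{lem:reg}
The points of a chamber that are not regular lie in a countable union of submanifolds of codimension at least two.
\end{lem}

The proof uses the following theorem of Ax~\cite{Ax}.
If $y_1,\ldots,y_n$ are complex power series in several variables, without constant terms and linearly independent over $\mathbb Q$, then $\mathbb C(y_i,\exp y_i)$ has transcendence degree over $\mathbb C$ at least $n$ plus the rank of the Jacobian of $y$.

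\begin{proof}
Let $\bar p_k=\nabla_\xi\bar z_k\in\R^6$.
Let $\varpi_1,\ldots,\varpi_r$ be a $\mathbb Z$-basis of the additive group generated by the vectors $\nabla_\xi z_k$ of the wind, with $r=0$ in still air.
We discard the points where $\alpha,\beta$ are dependent.
For each nonzero $(n,n')\in\mathbb Z^N\times\mathbb Z^r$, we also discard the points where $\nabla_\xi u$ and
\[
\lambda=\sum_kn_k\bar p_k+\sum_jn_j'\varpi_j
\]
are dependent.

To count codimensions, use $x$, $\bar z_k$, $\bar p_k$, and $\mu_k=\bar w_k\varsigma'(\bar z_k)\ne0$ as coordinates on the chamber.
Then
\[
(\alpha,\beta)=\nabla_\xi u=\sum_k\mu_k\bar p_k-\nabla\delta(x,0)
\]
is a submersion to $\R^6$.
Dependence of $\alpha,\beta$ therefore has codimension two.
If $n=0$, then $\lambda$ is a fixed nonzero vector, and the discarded set has codimension five.
If $n\ne0$, the set where $(\mu_k)\in\R n$ has codimension $N-1\ge2$.
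Off that set, $(\nabla_\xi u,\lambda)$ is a submersion to $\R^{12}$, and dependence has codimension five.

Now take a point that was not discarded.
No function $\lambda^T\xi$ is constant on $Z$.
So the $N+r$ functions $\bar p_k^T\xi$ and $\varpi_j^T\xi$, restricted to $Z$ and with their constant terms removed, satisfy the hypothesis of Ax's theorem.
Put
\[
s_k=\varsigma(\bar z_k),\qquad E_j=\exp(\varpi_j^T\xi).
\]
Adjoin coordinates of $\xi$ that raise the Jacobian rank, one at a time, until it reaches $\dim Z=5$.
Each is transcendental over the preceding field.
Thus the $N+r+6$ functions $(\xi,s,E)$ on $Z$ have transcendence degree at least $N+r+5$.
Their polynomial relations form a prime ideal of height at most one.

The wind is a rational function $\delta=P_1(E)/P_2(E)$, with $P_1,P_2$ coprime.
The ideal contains
\[
P=P_2(E)\Big(\bar w_0+\sum_k\bar w_ks_k\Big)-P_1(E).
\]
This polynomial is irreducible, as it has degree one in $s_1$ with coprime coefficients.
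Hence it generates the ideal.

For $\ell$ with components $\ell_0,\ell_k\in\R$ and $l_k\in\R^7$, we have
\begin{equation}\label{eq:poly}
\ell^T\psi=\gamma_w\Big(\ell_0+\sum_k\ell_ks_k\Big)+\sum_kL_k(\xi)\,s_k(1-s_k),
\end{equation}
where $L_k=\gamma_v\bar w_kl_k^Tx_{nn}-\gamma_w\ell_k\bar z_k$ is affine in $\xi$.
As a polynomial in $(\xi,s)$, this is zero only for $\ell=0$.
If $\ell\in\mathcal L(q)$, it is a multiple of $P$.
For nonconstant $\delta$, every nonzero multiple of $P$ involves $E$, and so $\ell=0$.

In still air, the part of \eqref{eq:poly} that is quadratic in $s$ must equal $(\sum\bar w_ks_k)(\sum\bar w_kt_k(\xi)s_k)$ for some polynomials $t_k$.
It has no mixed terms, so $t_j+t_k=0$ for all $j\ne k$.
Since $N\ge3$, every $t_k$ vanishes, and so does every $L_k$.
Then \eqref{eq:poly} is a constant multiple of $P$, and $\ell\in\R\nabla H$ by \eqref{eq:passive}.
\end{proof}

Consequently, almost every point of $\E$ is regular.
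By transversality, a path can be moved off countably many submanifolds of codimension at least two by a $C^1$-small perturbation.
Since regularity is open, the perturbation can be taken to vanish near regular endpoints.
In particular, the regular points of each chamber form a connected open set.

\subsection{Proof of the Lower Bounds}\label{sec:reach}

\begin{lem}\label{lem:all}
If $\delta$ is nonconstant and $q_0$ is regular, then $\Reach(q_0)\supset\E$.
\end{lem}

\begin{proof}
Let $\Reach=\Reach(q_0)\cap\E$, which contains $q_0$.
Let $\mathcal C$ be the regular part of a chamber, and suppose that it meets $\Reach$.
If $\mathcal C\not\subset\Reach$, then $\Reach$ has a boundary point in $\mathcal C$.
Choose $q'\notin\Reach$ so close to it that a nearest point $q\in\Reach$ exists and lies in $\mathcal C$.
By Lemma~\ref{lem:disp}, some displacement at $q$ is not orthogonal to $q'-q$.
By \eqref{eq:trans}, it produces a point of $\Reach$ nearer to $q'$, a contradiction.
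So $\Reach$ contains $\mathcal C$, and hence the closure of that chamber in $\E$.

It remains to cross a wall $\bar w_k=0$.
Take a point of the wall where the other $\bar w_j$, $j\ge1$, are nonzero and $\alpha,\beta$ are independent.
Apply the maneuver from the proof of Lemma~\ref{lem:disp}, with the constant loop and $\int b=1$, and then hover.
This changes $\bar w_k$ by $-\epsilon\gamma_wc_1h(\bar z_k)+O(\epsilon^2)$, which can have either sign.
Applied to nearby points of $\E$, the same procedure is a smooth map that is the identity at $\epsilon=0$.
For small $\epsilon$ of the proper sign, it maps an open part of the first chamber onto an open part of the adjacent one.
The image contains regular points and lies in $\Reach$.
Repeating the argument covers all chambers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reach}]
Hovering from a state near a regular point converges to a regular point.
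By Lemma~\ref{lem:all}, every regular point thus has a neighborhood of states $q$ with $\Reach(q)\supset\E$.
Let $q_0$ be regular, and let $\mathcal K$ be a compact neighborhood of this kind.
Choose finitely many regular points that are $\eta/2$-dense in the bounded set $\E$.

From each $q\in\mathcal K$, some admissible maneuver passes at distance less than $\eta/2$ from each of these points and ends in the interior of $\mathcal K$.
We can arrange that the weights change on it, so that $\max|e|>0$.
All these properties persist for nearby $q$ and small $\kappa$.
By compactness, finitely many maneuvers and their small translates serve all $q\in\mathcal K$ and all $\kappa\le\kappa_0$, with $\max|e|\ge e_*>0$ on each.

Concatenate them indefinitely.
The states remain in a compact set, and only finitely many paths occur up to translation, so every derivative of $x_d=x-ed$ is bounded.
By admissibility, $x_d$ is $\eta$-slow and $|e|\le\eta$.

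For every $\|\bar V\|<V_M$, the set $\E$ contains the point with $\bar w=(\delta(x,0),0,\ldots,0)$.
This gives \eqref{eq:Vsharp}.
If $\delta(x,0)=0$, then $\E$ contains $(tw,V,x)$ whenever $|t|\,\|w\|<W_M$.
This gives \eqref{eq:Wsharp}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Choose $\bar z_k=p^Tx$ for all $k$, with a small $p\neq0$, and let $\sigma(x)=(1,\varsigma(\bar z_1),\ldots,\varsigma(\bar z_N))$.
At $x^\pm=\pm sp$, as $s\to\infty$,
\[
\sigma(x^-)\to(1,0,\ldots,0),\qquad\sigma(x^+)\to(1,1,\ldots,1).
\]
So there are unit vectors $w^\circ$ orthogonal to $\sigma(x^-)$ with $\sigma(x^+)^Tw^\circ\to\sqrt N$.
For $|t|<W_M-\delta_M$, the weights
\[
\bar w=(\delta(x^-,0),0,\ldots,0)+tw^\circ
\]
are inside the projection region and are correct at $x^-$.
For one sign of $t$, they satisfy $|u(\theta,x^+,0)|\ge|t|\,\sigma(x^+)^Tw^\circ$.
Enlarge $X$ to contain $x^\pm$ and perturb slightly.
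We obtain a regular point $q_1=(\theta_1,x^-)$ for which $|u(\theta_1,x^+,0)|/k_x$ exceeds the right side of \eqref{eq:big}.

First freeze the weights at $\theta_1$.
Move slowly from $x^-$ to $x^+$, wait, move slowly back, and wait again.
For slow enough motion and long enough waits, $|e|$ exceeds the right side of \eqref{eq:big}, and the final $(e,\dot e)$ is as small as desired.
All conditions of admissibility hold except the bound on $|e|$ itself, because $e^{(j)}$ is the response of a stable linear system to $u^{(j)}$.

Fix this maneuver and restore the adaptation.
For small $\gamma_w$, the same properties hold, and the weights change by $O(\gamma_w)$.
At the end, the function in \eqref{eq:hover} equals $\mathcal V_e+O(\gamma_w)$, which is small.
Subsequent hovering is thus admissible, and it converges to a point $q_1+O(\gamma_w)$, which is regular.
By Lemma~\ref{lem:all}, we can continue from there into the interior of $\mathcal K$.
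The same maneuver works from all states near $q_1$, and such states can be reached from every point of $\mathcal K$.
The preceding compactness and concatenation argument completes the proof.
\end{proof}

\subsection{Proof for a Constant Force}\label{sec:still}

\begin{proof}[Proof of Proposition~\ref{prop:still}]
(i) This is the Lyapunov computation of~\cite{BL,LYL} in a case where the remainder vanishes.
Replace $\bar W_0$ by $\bar W_0-\Delta$ in $H$.
From \eqref{eq:law} and $h+z\varsigma'=\varsigma$, we get $\dot H=-a^Tu$.
With \eqref{eq:energy},
\begin{equation}\label{eq:total}
\frac{d}{dt}(\mathcal V_e+H)=-D.
\end{equation}
Thus the errors, the weights, and $\ddot e_x$ are bounded, and $D$ is integrable.
Barbalat's lemma gives the claim.

(ii) The upper bound follows from \eqref{eq:total}.
Let $q_0=(\theta_0,x_0)$ be regular, and let $\Reach=\Reach(q_0)\cap\E$.
By \eqref{eq:total}, it suffices to show that $\inf_\Reach H=0$, since we can approach a point of $\Reach$ and then hover forever.

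We first claim that, near a regular point $q\in\Reach$, the set $\Reach$ contains all points with $H\le H(q)$.
Scaling $\bar w$ preserves $\E$ locally, so $dH\ne0$ on $\E$ at $q$.
Take a small box of regular points around $q$, in coordinates one of which is $H$.
By Lemma~\ref{lem:disp}, if $q''\in\Reach$ lies in the box and is nearest to a point $q'$, then $q'-q''$ is orthogonal to the level set of $H$ at $q''$.

Bony's theorem~\cite{Bony} states that a relatively closed set is invariant under every Lipschitz vector field that is orthogonal to all such vectors $q'-q''$.
Within the box, $\Reach$ is therefore a union of level sets of $H$.
Now apply the maneuver from the proof of Lemma~\ref{lem:disp} with $b\ne0$, and then hover.
The limit depends continuously on $\epsilon$, and by \eqref{eq:total} it has $H<H(q)$ for small $\epsilon\ne0$.
So every slightly lower level occurs in $\Reach$, which proves the claim.

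Finally, consider the path in the chamber of $q_0$ given by
\[
\bar V(s)=(1-s)\bar V(0),\qquad\bar w_k(s)=\exp(-\Lambda s)\bar w_k(0)
\]
for $0\le s\le1$ and $k\ge1$, with $x=x_0$ and $\bar w_0$ determined by $u=0$.
Then $\bar w(s)$ is $\exp(-\Lambda s)$ times a smooth nonzero vector that does not depend on $\Lambda$.
For large $\Lambda$, the norm $\|\bar w\|$ decreases, $dH/ds<0$, and the final value of $H$ is arbitrarily small.
By Lemma~\ref{lem:reg}, a $C^1$-small perturbation fixing $q_0$ makes the whole path regular while keeping $dH/ds<0$.
The claim and the closedness of $\Reach$ show that this path lies in $\Reach$.
\end{proof}

\end{document}
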